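# Communication thresholds for the local discrimination of two random density matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well separated parties can tell apart two independent random density matrices of dimension $n$, induced by ancillas of dimensions $n_1,n_2\ge n$. The parties know both matrices and hold one copy of one of them. They measure adaptively over any finite number of rounds, with at most $K$ possible message transcripts, and then report their outcomes to a referee. For a fixed number of parties with largest local dimension $D$, we determine the order of the optimal bias as $n\to\infty$ for every $K$. It is governed by $x=KD^2/n$. A fixed product basis is asymptotically optimal if and only if $x\to0$. For $1\ll x\ll D$ the optimal bias is $(2+o(1))\sqrt{x(1/n_1+1/n_2)}$, and its order saturates at $x=D$. In particular, for Hilbert–Schmidt states on $\mathbb C^d\otimes\mathbb C^d$ the bias without communication has order $1/d$, against $1/\sqrt d$ with one-way communication. This answers a question of Aubrun and Lancien. We also show that, up to a constant, no pair of states on this space gains more from one-way communication.

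## 1. Introduction

Random density matrices model generic mixed states, and the distances between them are basic reference quantities in quantum information theory. By Helstrom's theorem [2], the trace norm of the difference of two states gives the best probability of identifying one of them from a single copy. Its large-dimension behaviour for random states was obtained in [3–5]. Kumar and Charan [1] solved the finite-dimensional eigenvalue problem for a weighted difference of two complex Wishart matrices. One of their two derivations rests on the independence of its diagonal elements. They deduced exact spectral densities and mean trace distances for density matrices of small dimension.

Helstrom's measurement acts on the whole system. If the system is shared among distant parties, the attainable bias depends on how much they may communicate. Without communication, a fixed number of parties can always reach a constant multiple of the Hilbert–Schmidt norm of the difference [6, 7]. Two parties of dimension $d$ can always reach the trace norm divided by $2\sqrt2\,d$ [8].

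The closest earlier work is that of Aubrun and Lancien [9]. For two Hilbert–Schmidt states on $\mathbb C^d\otimes\mathbb C^d$, they proved that the bias has order $d^{-1/2}$ with unlimited one-way or two-way communication. They also constructed special states for which one-way communication improves the bias by an unbounded factor, an effect related to data locking [10]. They left open whether such a gap is typical. To our knowledge, the bias of random states without communication had not been located within the range from $d^{-1}$ to $d^{-1/2}$.

We determine the dependence of the bias on the amount of communication for any fixed number of parties. The gap is typical, and it is as large as possible. With $k\ge3$ parties of dimension $d$ a further effect appears. Until about $(k-2)\log_2d$ bits have been exchanged, no protocol does asymptotically better than the computational basis, even though the parties know both states. For about the next $\log_2d$ bits, each bit multiplies the optimal bias by $\sqrt2$.

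The main difficulty is that a local measurement can have arbitrarily many outcomes and can be tailored to the states. We reduce each measurement to a number of outcomes proportional to its effective rank, using the barrier method of Batson, Spielman and Srivastava [11]. A stable-rank version of that method appears in [12], and a different sparsification of measurements in [13]. The sharp constants come from the ensemble of [1]: $\sqrt{2/\pi}$ from its diagonal elements and $2$ from its spectral edge.

Section 2 defines the problem and states the main theorem. Section 3 collects the facts needed about Wishart differences. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats a growing number of parties, and section 7 compares with unlimited one-way communication. Section 8 concludes, and the sparsification lemma is proved in the appendix.

## 2. Local measurements on two random density matrices

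Let $\mathbb C^n=\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_k}$, with $k\ge2$ and $2\le d_1\le\dots\le d_k=D$. For $j=1,2$, let $G_j$ be independent $n\times n_j$ complex Ginibre matrices with entries of variance one, where $n_j\ge n$. Put

$$W_j=G_jG_j^\dagger,\qquad \rho_j=\frac{W_j}{\operatorname{tr}W_j},\qquad \sigma=\rho_1-\rho_2,\qquad s=\Big(\frac1{n_1}+\frac1{n_2}\Big)^{1/2}.$$

The case $n_j=n$ is the Hilbert–Schmidt measure. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms.

A *protocol* has finitely many rounds. In each round, a party determined by the earlier messages applies a local instrument with finitely many outcomes and may broadcast a message. Its action may depend on the earlier messages and on its own private outcomes. There is no shared entanglement. The sequence of messages is the *transcript*. At the end, all outcomes are handed to a referee at no cost.

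If $(M_y)$ is the resulting measurement, its *bias* on a Hermitian matrix $\Delta$ is $\sum_y|\operatorname{tr}\Delta M_y|$. Let $\mathcal B_K(\Delta)$ be the supremum of the bias over protocols with at most $K$ possible transcripts, that is, with $\log_2K$ bits of communication. The protocol may depend on $\Delta$. With equal priors, the optimal probability of identifying the state is $\frac12+\frac14\mathcal B_K(\sigma)$. The case $K=1$ is that of local measurements without communication. Note that $\mathcal B_K$ is a seminorm bounded by the trace norm.

Define

$$\beta=\frac{\mathcal B_K(\sigma)}s,\qquad x=\frac{KD^2}{n}.$$

**Theorem 1.** *Fix $k\ge2$ and let $n\to\infty$. The dimensions $d_p$, the ancilla dimensions $n_1,n_2\ge n$ and the integer $K\ge1$ may depend on $n$ arbitrarily.*

*(a) There are constants $c_k,C_k>0$ such that, with probability tending to one,*
$$c_k\big(1+\sqrt{\min(x,D)}\big)\le\beta\le C_k\big(1+\sqrt{\min(x,D)}\big).$$

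*(b) We have $\beta\to\sqrt{2/\pi}$ in probability if and only if $x\to0$. The value $\sqrt{2/\pi}$ is attained by measuring the computational basis.*

*(c) If $x\to\infty$ and $x/D\to0$, then $\beta/\sqrt x\to2$ in probability. This value is attained by protocols in which only the last party adapts its measurement.*

For $k$ parties of equal dimension $d$ and Hilbert–Schmidt states, the theorem reads as follows.

| Number of transcripts | Optimal bias $\mathcal B_K(\sigma)$ |
|---|---|
| $K\ll d^{k-2}$ | $(2/\sqrt\pi+o(1))\,d^{-k/2}$ |
| $K\asymp d^{k-2}$ | order $d^{-k/2}$, with a strictly larger constant |
| $d^{k-2}\ll K\ll d^{k-1}$ | $(2\sqrt2+o(1))\sqrt K\,d^{1-k}$ |
| $K\gtrsim d^{k-1}$ | order $d^{(1-k)/2}$ |

Two parties without communication fall in the second row.

The upper bounds use only the following property of protocols. Splitting effects into rank-one pieces cannot decrease the bias. After this splitting, the effects of party $p$ compatible with a transcript $\ell$ are the matrices $vv^\dagger$, where $v$ runs over the columns of a matrix $V_p^\ell$. These effects are part of the measurement that the party performs when it receives the messages in $\ell$, so $\|V_p^\ell\|\le1$. The joint effects are given by the columns of $\mathbf V^\ell=V_1^\ell\otimes\cdots\otimes V_k^\ell$. Since all effects add up to the identity, the weights $w_\ell=\|\mathbf V^\ell\|_2^2$ satisfy

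$$\sum_\ell w_\ell=n,\qquad\sum_\ell\sqrt{w_\ell}\le\sqrt{Kn}.\tag{1}$$

## 3. Reduction to a difference of two Wishart matrices

Let $G=[G_1\;G_2]$ and

$$H=\frac1s\Big(\frac{W_1}{n_1}-\frac{W_2}{n_2}\Big)=G\Sigma G^\dagger.$$

The diagonal matrix $\Sigma$ satisfies $\operatorname{tr}\Sigma=0$, $\|\Sigma\|_2=1$ and $\|\Sigma\|\le n^{-1/2}$. We have

$$\mathbb E\,\|\sigma-sH/n\|_1\le\sum_j\mathbb E\,\Big|\frac{\operatorname{tr}W_j}{nn_j}-1\Big|\le s\sqrt{2/n}.$$

Hence $\beta-\mathcal B_K(H)/n\to0$ in probability, and we work with $H$ from now on.

For unit vectors $u,v$ we have $\mathbb E|u^\dagger Hv|^2=1$, and $v^\dagger Hv$ has the law of $H_{11}=\sum_a\Sigma_{aa}(|G_{1a}|^2-1)$. Lyapunov's central limit theorem gives

$$\mathbb E|H_{11}|\to\sqrt{2/\pi}.\tag{2}$$

The diagonal elements of $H$ are independent. The computational basis therefore has bias $\sum_i|H_{ii}|=(\sqrt{2/\pi}+o(1))n$ with probability tending to one.

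### 3.1. Concentration

The convex set $\mathcal G=\{G:\|G_j\|\le3\sqrt{n_j},\ j=1,2\}$ has probability tending to one [14, chapter 6]. Write $\hat{\mathbb P}$ and $\hat{\mathbb E}$ for the law conditioned on $\mathcal G$. Then $\hat{\mathbb E}F\le(1+o(1))\mathbb EF$ uniformly over $F\ge0$.

Say that $F$ has *width* $b$ if $F=\sup_{M\in\mathcal M}\operatorname{Re}\operatorname{tr}HM$ for a deterministic set $\mathcal M$ of matrices with $\|M\|_2\le b$. On $\mathcal G$ we have $\|G\Sigma\|\le5$, so such an $F$ is a $10b$-Lipschitz function of $G$. A Gaussian law conditioned on a convex set retains Gaussian concentration [15]. Thus $\hat{\mathbb P}(F>\hat{\mathbb E}F+t)\le e^{-t^2/100b^2}$.

Consider at most $e^S$ such functions, where $S\ge1$. With $\hat{\mathbb P}$-probability at least $1-e^{-S}$, all of them satisfy

$$F\le\hat{\mathbb E}F+15\,b\sqrt S,\tag{3}$$

each with its own $b$. If they share the same $b$, then also $\hat{\mathbb E}\max(F-\hat{\mathbb E}F)\le Cb\sqrt S$.

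The function $\mathcal B_K(H)$ has width $\sqrt n$, so its gradient is bounded by $2\sqrt n\|G\Sigma\|$. The Gaussian Poincaré inequality shows that it has variance $O(n)$. For the lower bounds in Theorem 1 it therefore suffices to estimate $\mathbb E\mathcal B_K(H)$.

### 3.2. Moments and the spectral edge

Let $\tilde G$ be a Ginibre matrix with $D$ rows, and put $\tau=D^{-1}\operatorname{tr}$. Let $T_a$ be real diagonal traceless matrices with $\|T_a\|_2=1$ and $\sqrt D\|T_a\|\le\kappa\le1$. Wick's formula [16] for $X_a=D^{-1/2}\tilde GT_a\tilde G^\dagger$ is

$$\mathbb E\,\tau(X_1\cdots X_m)=\sum_{\pi\in S_m}D^{\#(\gamma\pi^{-1})-1-m/2}\prod_{c\in\pi}\operatorname{tr}\prod_{a\in c}T_a.\tag{4}$$

Here $\gamma=(1\,2\cdots m)$, the index $c$ runs over cycles, and $\#$ counts cycles.

A term vanishes if $\pi$ has a fixed point. Otherwise it is at most $\prod_c\kappa^{|c|-2}$ in modulus, because $\#(\gamma\pi^{-1})+\#\pi\le m+1$. The moments are therefore bounded. If $D\to\infty$ and $\kappa\to0$, only non-crossing pairings survive. The moments then differ by $o(1)$ from those of a semicircular family with covariance $\operatorname{tr}T_aT_b$.

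We also need the spectral edge with its exact constant.

**Lemma 1.** *Let $X=\tilde GT\tilde G^\dagger$, where $T=\operatorname{diag}(t_a)$ is real and traceless and $\|T\|_2\le b$. If $D\to\infty$ and $\sqrt D\|T\|/b\to0$, then $\mathbb E\|X\|\le(2+o(1))\,b\sqrt D$.*

*Proof.* The diagonal elements of $X$ are independent, with Laplace transform $\phi(z)=\prod_a(1-zt_a)^{-1}$. Let $\lambda_m$ be the eigenvalues of $X$, and let $\operatorname{Vand}$ denote the Vandermonde determinant. Unitary invariance and the Harish-Chandra–Itzykson–Zuber formula give, for a constant $c_D$,

$$c_D\,\mathbb E\,\frac{\det[e^{z_l\lambda_m}]}{\operatorname{Vand}(\lambda)}=\operatorname{Vand}(z)\prod_l\phi(z_l).$$

This is the Laplace transform of the derivative principle used in [1].

Shift one variable $z_l$ by a real number $t$, and sum over $l$. This multiplies the determinant by $\operatorname{tr}e^{tX}$. Divide by $\operatorname{Vand}(z)$, write the sum on the right as a sum of residues, and let all $z_l\to0$. We obtain a formula of Brézin–Hikami type [17]:

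$$\mathbb E\operatorname{tr}e^{tX}=\frac1{2\pi it}\oint_{|z|=\varrho}\Big(1+\frac tz\Big)^D\frac{\phi(z+t)}{\phi(z)}\,dz,\qquad(\varrho+|t|)\|T\|<1.$$

Since $\sum_at_a=0$, we have $|\phi'(z)/\phi(z)|\le|z|b^2/(1-|z|\|T\|)$. Taking $\varrho=\sqrt D/b$ and $t=\pm1/b$ gives

$$\mathbb E\operatorname{tr}e^{\pm X/b}\le\sqrt D\,\exp\Big(\sqrt D+\frac{\sqrt D+1}{1-(\sqrt D+1)\|T\|/b}\Big).$$

Jensen's inequality completes the proof. ∎

## 4. Upper bounds for arbitrary protocols

A *configuration* is a tuple $V=(V_1,\dots,V_k)$, where $V_p$ has $d_p$ rows and $\|V_p\|\le1$. With $\mathbf V=V_1\otimes\cdots\otimes V_k$, put

$$\Phi(V)=\sum_i|(\mathbf V^\dagger H\mathbf V)_{ii}|,\qquad w=\|\mathbf V\|_2^2.$$

The bias of a protocol on $H$ is at most $\sum_\ell\Phi(V^\ell)$. We bound $\Phi$ simultaneously over all configurations, so the protocol is free to depend on $H$.

**Proposition 1.** *Fix $k\ge2$ and $\epsilon>0$, and let $n\to\infty$. There is $C=C(k,\epsilon)$ such that, with probability tending to one, every configuration satisfies*

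$$\Phi(V)\le\big(\sqrt{2/\pi}+\epsilon\big)w+C\min\big(D\sqrt w,\ \sqrt D\,w\big).\tag{5}$$

*If $n/D\to\infty$, then with probability tending to one every configuration also satisfies*

$$\Phi(V)\le(2+\epsilon)D\sqrt w+Cw.\tag{6}$$

Summing over transcripts and using (1) gives, respectively,

$$\frac{\mathcal B_K(H)}n\le\sqrt{2/\pi}+\epsilon+C\sqrt{\min(x,D)},\qquad\frac{\mathcal B_K(H)}n\le(2+\epsilon)\sqrt x+C.$$

These are all the upper bounds in Theorem 1. In case (c), the hypothesis $n/D\to\infty$ holds because $n/D\ge D/x$.

The rest of this section proves the proposition. We take $\epsilon\le1$, and $C$ denotes constants depending only on $k$ and $\epsilon$. It suffices to obtain (5) and (6) with $\epsilon$ replaced by $O_k(\epsilon)$.

Dividing each $V_p$ by its operator norm leaves $\Phi/w$ unchanged and does not decrease $w$. We may therefore assume $\|V_p\|=1$. Then $r_p=\|V_p\|_2^2$ lies in $[1,d_p]$, and $w=\prod_pr_p$. Put $r_*=\max_pr_p$.

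### 4.1. Reduction to finitely many configurations

The following lemma is proved in the appendix.

**Lemma 2.** *Let $v_i$ be finitely many nonzero vectors with $\sum_iv_iv_i^\dagger\le1$ and $\sum_i|v_i|^2\le r$, where $r\ge1$. Let $q_i\ge0$ and $0<\epsilon\le1$. There are weights $t_i\ge0$, at most $\lceil2r/\epsilon^2\rceil$ of them nonzero, such that*

$$\sum_it_iv_iv_i^\dagger\le1,\qquad\sum_it_i|v_i|^2\le r,\qquad\sum_it_iq_i\ge(1+\epsilon)^{-2}\sum_iq_i.$$

Apply the lemma to each party in turn. Take for $q_i$ the sum of the terms of $\Phi$ that involve the $i$th column of that party. Multiply this column by $\sqrt{t_i}$, and add or delete zero columns as needed. We obtain a configuration $V'$ in which $V_p'$ has exactly $m_p=\lceil2r_p/\epsilon^2\rceil$ columns, and

$$\|V_p'\|_2^2\le r_p,\qquad\Phi(V)\le(1+\epsilon)^{2k}\,\Phi(V').\tag{7}$$

Set $m=\prod_pm_p\le Cw$ and $L=\sum_pd_pm_p$, so that $D\le L\le CDr_*$.

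There are at most $(CD)^k$ possible shapes $(m_1,\dots,m_k)$. Each event used below fails with $\hat{\mathbb P}$-probability at most $e^{-D}$ for a given shape. We may therefore assume that they all hold.

The operator-norm unit ball of $d_p\times m_p$ matrices contains a $\delta$-net with at most $(3/\delta)^{2d_pm_p}$ points. For two configurations of the given shape, define

$$\Psi(U,U')=\sum_i|(\mathbf U^\dagger H\mathbf U')_{ii}|,\qquad\Psi^*=\sup_{U,U'}\Psi(U,U').$$

The function $\Psi$ is a seminorm in each of its $2k$ matrix arguments. Hence $\Psi^*$ is at most twice the maximum of $\Psi$ over $1/(4k)$-nets.

For fixed arguments, $\Psi$ has mean at most $m$. It has width $\sqrt m$, since it is the supremum of $\operatorname{Re}\operatorname{tr}(H\mathbf U'\Theta\mathbf U^\dagger)$ over diagonal unitaries $\Theta$. By (3),

$$\Psi^*\le C\big(m+\sqrt{mL}\big)\le C\big(w+\sqrt{wDr_*}\big).$$

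Now choose $\delta=\delta(k,\epsilon)$ small. Replace some or all of the $V_p'$ by their nearest $\delta$-net points $V_p''$. This changes $\Phi$ by at most

$$2k\delta\,\Psi^*\le\epsilon\big(w+\sqrt{wDr_*}\big).\tag{8}$$

Also $\|V_p''\|_2\le\sqrt{r_p}+\delta\sqrt{m_p}$, so we may assume $\|V_p''\|_2^2\le(1+\epsilon)r_p$.

### 4.2. Bound based on the diagonal elements

Replace all $k$ matrices by net points. There are at most $e^{CL}$ resulting configurations. For each of them, $\Phi(V'')$ has width $\sqrt m$ and mean $\mathbb E|H_{11}|\prod_p\|V_p''\|_2^2$. Equations (2) and (3) give

$$\Phi(V'')\le\big(\sqrt{2/\pi}+o(1)\big)(1+\epsilon)^kw+C\sqrt{wDr_*}.$$

Since $r_*\le\min(D,w)$, equations (7) and (8) yield (5).

### 4.3. Bound based on the spectral edge

Choose a party $p$ with $r_p=r_*$, and replace only the other matrices by net points. Let $\mathbf U$ be the tensor product of these net points. For an integer $1\le j\le d_p$, let $F$ be the supremum of $\Phi$ over all $d_p\times m_p$ matrices of party $p$ with operator norm at most $1$ and squared Hilbert–Schmidt norm at most $j$. This function has width $\sqrt m$. We shall use it with $j=\lceil r_p\rceil$.

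We first bound the mean of $F$. For $\theta\in\{\pm1\}^{m/m_p}$, put $A_\theta=\mathbf U\operatorname{diag}(\theta)\mathbf U^\dagger$. Define a $d_p\times d_p$ matrix $H_\theta$ by

$$v^\dagger H_\theta v=\operatorname{tr}H(A_\theta\otimes vv^\dagger).$$

A column $v$ of party $p$ contributes $\max_\theta v^\dagger H_\theta v$ to $\Phi$. Therefore $F\le j\max_\theta\|H_\theta\|$.

Put $R=w/r_p\ge1$ and $b^2=(1+\epsilon)^kR$. Then $\|A_\theta\|\le1$ and $\|A_\theta\|_2\le\|\mathbf U\|_2\le b$. Diagonalizing $A_\theta$ shows that $H_\theta$ has the law of a principal submatrix of $\tilde GT\tilde G^\dagger$, where $T$ has the eigenvalues of $A_\theta\otimes\Sigma$. This $T$ is traceless, with $\|T\|_2\le b$ and $\|T\|\le n^{-1/2}$. As $D/n\to0$, Lemma 1 applies uniformly.

Each $\|H_\theta\|$ has width $b$, and there are $2^{m/m_p}\le e^{CR}$ choices of $\theta$. Hence

$$\hat{\mathbb E}\max_\theta\|H_\theta\|\le(2+o(1))\,b\sqrt D+CR.$$

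We have $j\sqrt R\le(\sqrt{r_p}+1)\sqrt w\le(\sqrt D+1)\sqrt w$. It follows that

$$\hat{\mathbb E}F\le(2+o(1))(1+\epsilon)^{k/2}D\sqrt w+Cw.\tag{9}$$

It remains to control the fluctuations. For a given shape and a given $p$, the number of functions $F$ is at most $e^S$, where $S=C(D+\sum_{q\ne p}d_qm_q)$. For $q\ne p$ we have $r_q^2\le r_qr_p\le w$, so $S\le CD\sqrt w$. By (3), all these functions satisfy

$$F-\hat{\mathbb E}F\le C\big(w\cdot D\sqrt w\big)^{1/2}\le\epsilon D\sqrt w+Cw.$$

Together with (7), (8) and (9), this proves (6). ∎

## 5. Protocols attaining the bounds

Let $N=n/D=d_1\cdots d_{k-1}$. Each party $p<k$ measures the computational basis. It divides its outcomes into $g_p$ blocks of size $\lfloor d_p/g_p\rfloor$ and announces the block. Leftover outcomes are announced as the first block, and we discard their nonnegative contribution to the bias.

There are $g=\prod_{p<k}g_p$ transcripts. Each leaves $R=\prod_{p<k}\lfloor d_p/g_p\rfloor$ joint outcomes that the last party cannot tell apart. The corresponding $D\times D$ diagonal blocks $H_1,\dots,H_R$ of $H$ are independent weighted differences of Wishart matrices. If the last party measures $(E_y)$, the transcript contributes at least

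$$\sum_{i=1}^R\sum_y|\operatorname{tr}H_iE_y|.\tag{10}$$

We use two choices of block numbers, both with $g\le K$.

*First choice.* If $K\le N$, we can arrange $g\ge K/2$ and $gR\ge N/2$. Let the first parties announce their whole outcome for as long as the budget allows. Give the next party the integer part of the remaining budget, and let the others be silent.

*Second choice.* If $N/K\to\infty$, we can arrange $g\sim K$ and $gR\sim N$. By passing to subsequences, we may assume that $K$ is bounded or tends to infinity. If it is bounded, take $g_{k-1}=K$ and all other $g_p=1$.

Otherwise write $K=N^u$. Both $d_{k-1}^u$ and $d_{k-1}^{1-u}$ tend to infinity. Choose $\omega\to\infty$ with $\omega^k=o(d_{k-1}^u)$. For $p<k-1$, take $g_p=d_p$ if $d_p^{1-u}\le\omega$, and $g_p=\lfloor d_p^u\rfloor$ otherwise. The remaining budget $K/\prod_{p<k-1}g_p$ lies between $\omega^{-k}d_{k-1}^u$ and $2^kd_{k-1}^u$, and we take its integer part as $g_{k-1}$. Then $g\sim K$. Every $g_p$ either equals $d_p$ or is $o(d_p)$, which gives $gR\sim N$.

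Note that $D^{3/2}\sqrt{KN}=n\sqrt x$.

### 5.1. The order of magnitude

Choose Hermitian unitaries $U_i$ with $\operatorname{tr}H_iU_i=\|H_i\|_1$. For $\theta\in\{\pm1\}^R$, put

$$E_\theta=2^{-R-1}\Big(1+R^{-1/2}\sum_i\theta_iU_i\Big)^2.$$

Then $\sum_\theta E_\theta=1$ and $\sum_\theta\theta_iE_\theta=R^{-1/2}U_i$. Consequently, for arbitrary Hermitian matrices $H_i$,

$$\sum_{i,\theta}|\operatorname{tr}H_iE_\theta|\ge R^{-1/2}\sum_i\|H_i\|_1.\tag{11}$$

The factor $R^{-1/2}$ is the known visibility at which any $R$ two-outcome measurements become jointly measurable [18].

By (4), $\mathbb E\operatorname{tr}H_i^2=D^2$ and $\mathbb E\operatorname{tr}H_i^4\le CD^3$. Hölder's inequality gives $\mathbb E\|H_i\|_1\ge cD^{3/2}$. For $K\le N$, the first choice of blocks therefore yields

$$\mathbb E\mathcal B_K(H)\ge c\,g\sqrt R\,D^{3/2}\ge\frac c2\,n\sqrt x.$$

For $K>N$ we use the protocol for $K=N$, where $x=D$. Together with the computational basis, this proves the lower bound in Theorem 1(a).

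### 5.2. The constant 2

In case (c) we have $N/K=D/x\to\infty$. Use the second choice of blocks, so that $R\to\infty$, and put

$$X_\theta=(RD)^{-1/2}\sum_i\theta_iH_i,\qquad\theta\in\{\pm1\}^R.$$

These matrices have the form treated in (4), with $T=R^{-1/2}\operatorname{diag}(\theta)\otimes\Sigma$ and $\kappa=\sqrt{D/(Rn)}\to0$. The covariance of $X_\theta$ and $X_{\theta'}$ is $\theta\cdot\theta'/R$. It tends to zero in probability for independent uniform $\theta$ and $\theta'$.

Let $\mu$ be the semicircle law on $[-2,2]$. Fix a nonnegative polynomial $f$ with $\int f\,d\mu=1$ and $\int\lambda f(\lambda)\,d\mu\ge2-\epsilon$. A normalized high even power of $2+\lambda$ will do. By (4), the matrix $Y=2^{-R}\sum_\theta f(X_\theta)$ satisfies $\mathbb E\tau Y\to1$ and $\mathbb E\tau Y^2\to1$. Hence $\mathbb E\tau(Y-1)^2\to0$.

We normalize as in the p\-good measurement of [19]. Put

$$J=\max(1,Y)^{-1/2},\qquad E_\theta=2^{-R}Jf(X_\theta)J.$$

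These effects sum to $\min(1,Y)\le1$, so one further outcome completes them to a measurement. We have $0\le J\le1$ and $\tau(1-J)^2\le\tau(Y-1)^2$. The moments of $X_\theta$ are bounded, so Hölder's inequality gives

$$\mathbb E\sum_\theta\tau(X_\theta E_\theta)=\int\lambda f(\lambda)\,d\mu+o(1).$$

The quantity (10) is at least $\sqrt R\,D^{3/2}\sum_\theta\tau(X_\theta E_\theta)$, and $g\sqrt R\sim\sqrt{KN}$. Therefore

$$\mathbb E\mathcal B_K(H)\ge(2-\epsilon-o(1))\,n\sqrt x.$$

Letting $\epsilon\to0$ completes the proof of Theorem 1(c).

### 5.3. A strict gain at the threshold

Suppose that $x$ does not tend to zero. Pass to a subsequence on which $x\to x_0\in(0,\infty]$. If $x_0=\infty$, then $\beta\to\infty$ by part (a). Otherwise use the second choice of blocks, for which $R\to\infty$ and $D/R\to x_0$. The last party measures an eigenbasis of $X=(RD)^{-1/2}\sum_iH_i$.

Let $W_{j,i}$ be the diagonal blocks of $W_j$, and put $S_j=\sum_{i\le R}W_{j,i}=\tilde G_j\tilde G_j^\dagger$. Here $\tilde G_j$ is a $D\times Rn_j$ Ginibre matrix. Let $v$ be a uniformly chosen vector of the eigenbasis, with eigenvalue $\lambda$. By (4), $\lambda$ converges in law to $\mu$. Also $a_j=v^\dagger S_jv/(Rn_j)\to1$ in probability, because $D/(Rn_j)\to0$ implies $\|S_j/(Rn_j)-1\|\to0$.

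Condition on $S_1$, $S_2$ and $v$. By right unitary invariance, the vectors $\tilde G_j^\dagger v$ are independent and uniform on spheres. Thus

$$v^\dagger W_{j,1}v=(v^\dagger S_jv)\,b_j,$$

where the $b_j$ are independent $\mathrm{Beta}(n_j,(R-1)n_j)$ variables, independent of the conditioning. The variables $\xi_j=\sqrt{n_j}(Rb_j-1)$ are asymptotically standard normal, and

$$v^\dagger H_1v=\sqrt{D/R}\,\lambda+\frac{a_1\xi_1}{s\sqrt{n_1}}-\frac{a_2\xi_2}{s\sqrt{n_2}}.$$

This converges in law to $\sqrt{x_0}\,\Lambda+Z$, where $\Lambda\sim\mu$ and $Z$ is an independent standard normal variable. The mean bias is at least $gRD\,\mathbb E|v^\dagger H_1v|$, and $gRD\sim n$. Fatou's lemma gives

$$\liminf\frac{\mathbb E\mathcal B_K(H)}n\ge\mathbb E\big|\sqrt{x_0}\,\Lambda+Z\big|>\sqrt{2/\pi}.$$

This proves the remaining direction of part (b), and completes the proof of Theorem 1. ∎

## 6. A growing number of parties

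The computational basis remains optimal below a comparable threshold when $k$ is not fixed.

**Theorem 2.** *Let $n\to\infty$ with $n_1,n_2\ge n$, and allow $k$ to vary. If $K\log n\sum_pd_p^3=o(n)$, then $\beta\to\sqrt{2/\pi}$ in probability.*

*Proof.* Only the upper bound needs proof. With the other parties fixed, $\Phi$ is linear in weights $t_i$ attached to the effects $v_iv_i^\dagger$ of party $p$. Maximize it over the polytope

$$\Big\{t\ge0:\ \sum_it_iv_iv_i^\dagger=V_pV_p^\dagger\Big\}.$$

A vertex has at most $d_p^2$ nonzero coordinates. We may therefore assume that every $V_p$ has $d_p^2$ columns, without changing $w$ or decreasing $\Phi$.

Take $n^{-4}$-nets for these matrices. There are at most $e^S$ net configurations, with $S=2\log(3n^4)\sum_pd_p^3$. For each of them, $\Phi$ has mean $w\,\mathbb E|H_{11}|$ and width $\sqrt w$.

Since $\mathbb E\|H\|_2^2=n^2$, we have $\|H\|\le n^2$ with probability tending to one. Passing to the net changes $\mathbf V$ by at most $kn^{-4}$ in operator norm. It therefore changes each of $\Phi$ and $w$ by at most $2k/n\le1$. By (3), all configurations satisfy

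$$\Phi(V)\le\big(\sqrt{2/\pi}+o(1)\big)(w+1)+15\sqrt{(w+1)S}+1.$$

Sum over transcripts, and use (1) together with $KS=o(n)$. ∎

For $k$ qubits the hypothesis is $K=o(2^k/k^2)$. Thus nothing is gained from $k-2\log_2k-\omega(1)$ bits.

This is close to the true threshold. With $k-1$ bits, all parties but one can announce their outcomes, and the last can perform the Helstrom measurement of its $2\times2$ block. That block converges in law to a Gaussian unitary matrix with spectral density $(1+\lambda^2)e^{-\lambda^2/2}/\sqrt{8\pi}$. The absolute mean of this density is $\frac32\sqrt{2/\pi}$, so the bias increases by a factor $3/2$.

## 7. Comparison with unlimited one-way communication

Let $k=2$. For a vector $v$ of the first party, write $\Delta_v=(v^\dagger\otimes1)\Delta(v\otimes1)$. With unlimited communication from the first party to the second, the optimal bias is

$$\mathcal B_\to(\Delta)=\sup\Big\{\sum_i\|\Delta_{v_i}\|_1:\ \sum_iv_iv_i^\dagger=1\Big\}.$$

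**Theorem 3.** *Let $k=2$ and $d_1\le d_2$.*

*(a) For every Hermitian $\Delta$ and every $K\ge1$,*
$$\mathcal B_\to(\Delta)\le4\lceil2d_1/K\rceil^{1/2}\,\mathcal B_K(\Delta).$$

*(b) If $d_1\to\infty$ and $n_1,n_2\ge n$, then $\mathcal B_\to(\sigma)/(s\sqrt{d_2})\to8/(3\pi)$ in probability.*

*Proof.* For (a), apply Lemma 2 with $\epsilon=1$, $r=d_1$ and $q_i=\|\Delta_{v_i}\|_1$. At most $2d_1$ effects retain a quarter of the bias. Divide them into at most $K$ groups of size at most $\lceil2d_1/K\rceil$. The first party announces the group, and the second uses the measurement in (11).

For (b), equation (4) applies with $\kappa=d_1^{-1/2}$. For every unit vector $v$ it gives

$$\mathbb E\|H_v\|_1\sim D^{3/2}\int|\lambda|\,d\mu=\frac8{3\pi}D^{3/2}.$$

Let the first party measure the computational basis. This gives the lower bound in expectation, and $\mathcal B_\to(H)$ has variance $O(n)$ as in section 3.1.

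Conversely, $\mathcal B_\to(H)\le d_1\sup_{|v|=1}\|H_v\|_1$, and each $\|H_v\|_1$ has width $\sqrt D$. Apply (3) on an $n^{-3}$-net of unit vectors, and use $\|H\|\le n^2$ off the net. With probability tending to one, the supremum is at most

$$(1+o(1))\,\mathbb E\|H_v\|_1+O\big(\sqrt{Dd_1\log n}\big).$$

The last term is $o(D^{3/2})$. ∎

For $K\le d_1$ we have $x=Kd_2/d_1\ge1$. As $d_1\to\infty$, Theorems 1(a) and 3(b) show that

$$\frac{\mathcal B_\to(\sigma)}{\mathcal B_K(\sigma)}\asymp\sqrt{d_1/K}$$

with probability tending to one. The case $K=1$ answers the question in [9]. By Theorem 3(a), no pair of states has a ratio of larger order, for any such $K$.

## 8. Summary and Conclusion

We determined how the local distinguishability of two random density matrices depends on classical communication, for a fixed number of parties and ancillas at least as large as the system. A fixed product basis is asymptotically optimal precisely when $KD^2/n\to0$. Above this threshold and before saturation, the bias follows a square-root law with constant 2. In that range, interaction gives no asymptotic advantage over a single round of announcements. For two parties, random states exhibit the largest possible order of gain from one-way communication by the smaller party.

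When $x\asymp1$, and for interactive protocols when $x\gtrsim D$, we obtained the order of the bias but not its limiting constant. Finding these constants remains open. It would also be of interest to treat ancillas much smaller than the system, where the Lipschitz estimate of section 3.1 deteriorates.

## Appendix. Sparsification of a measurement

We prove Lemma 2 by a one-sided version of the barrier argument of [11], with a weighted potential.

First we absorb the trace condition. Replace each $v_i$ by the two vectors $2^{-1/2}(v_i,\pm|v_i|/\sqrt r)$ in one more dimension, each carrying the value $q_i/2$. The sum $A$ of their outer products is block diagonal, with $A\le1$ and $\operatorname{tr}A\le2r$.

Suppose that weights $t_{i,\pm}$ make the weighted sum of these outer products at most $1$. Its two diagonal blocks then give the first two assertions of the lemma, with $t_i=(t_{i,+}+t_{i,-})/2$. It therefore suffices to prove the first and third assertions for the new family, which we again call $(v_i,q_i)$.

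Start with $S=0$ and $u=2r/\epsilon$. We maintain the conditions

$$S<u,\qquad\operatorname{tr}A(u-S)^{-1}\le\epsilon.$$

At a given step, put $Q=(u-S)^{-1}$, $P=(u+1-S)^{-1}$ and $h=\operatorname{tr}A(Q-P)$. Since $Q-P=QP\ge P^2$ and $A\le1$,

$$h\ge\operatorname{tr}AP^2\ge\operatorname{tr}APAP>0.$$

Define

$$c_i=v_i^\dagger Pv_i+h^{-1}v_i^\dagger PAPv_i.$$

Then $\sum_ic_i=\operatorname{tr}AP+h^{-1}\operatorname{tr}APAP\le\epsilon+1$. Hence some index $i$ satisfies $q_i/c_i\ge(1+\epsilon)^{-1}\sum_jq_j$.

Replace $S$ by $S+v_iv_i^\dagger/c_i$ and $u$ by $u+1$. Because $A\ge v_iv_i^\dagger$, we have $c_i>v_i^\dagger Pv_i$, so the condition $S<u$ persists. By the Sherman–Morrison formula, the new potential is

$$\operatorname{tr}AP+\frac{v_i^\dagger PAPv_i}{c_i-v_i^\dagger Pv_i}=\operatorname{tr}AP+h=\operatorname{tr}AQ.$$

It is therefore unchanged.

After $M=\lceil2r/\epsilon^2\rceil$ steps we have $S\le2r/\epsilon+M\le(1+\epsilon)M$. The accumulated value is at least $M(1+\epsilon)^{-1}\sum_jq_j$. Dividing the accumulated weights by $(1+\epsilon)M$ proves the lemma. ∎

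## References

[1] Kumar S and Charan S S 2020 Spectral statistics for the difference of two Wishart matrices, arXiv:2011.07362

[2] Helstrom C W 1969 Quantum detection and estimation theory *J. Stat. Phys.* **1** 231

[3] Puchała Z, Pawela Ł and Życzkowski K 2015 Distinguishability of generic quantum states, arXiv:1507.05123

[4] Mejía J, Zapata C and Botero A 2015 The difference between two random mixed quantum states: exact and asymptotic spectral analysis, arXiv:1511.07278

[5] Telles de Miranda J and Micklitz T 2022 Subsystem trace-distances of two random states, arXiv:2210.03213

[6] Matthews W, Wehner S and Winter A 2009 Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding *Commun. Math. Phys.* **291** 813

[7] Lancien C and Winter A 2013 Distinguishing multi-partite states by local measurements *Commun. Math. Phys.* **323** 555

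[8] Corrêa W H G, Lami L and Palazuelos C 2021 Maximal gap between local and global distinguishability of bipartite quantum states, arXiv:2110.04387

[9] Aubrun G and Lancien C 2014 Locally restricted measurements on a multipartite quantum system: data hiding is generic, arXiv:1406.1959 (the question is in section 2.3)

[10] DiVincenzo D P, Horodecki M, Leung D W, Smolin J A and Terhal B M 2004 Locking classical correlations in quantum states *Phys. Rev. Lett.* **92** 067902

[11] Batson J, Spielman D A and Srivastava N 2012 Twice-Ramanujan sparsifiers *SIAM J. Comput.* **41** 1704

[12] Cohen M B, Nelson J and Woodruff D P 2016 Optimal approximate matrix product in terms of stable rank *Proc. ICALP 2016*

[13] Aubrun G and Lancien C 2016 Zonoids and sparsification of quantum measurements *Positivity* **20** 1

[14] Aubrun G and Szarek S J 2017 *Alice and Bob Meet Banach* (American Mathematical Society)

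[15] Bobkov S G and Ledoux M 2000 From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities *Geom. Funct. Anal.* **10** 1028

[16] Mingo J A and Speicher R 2017 *Free Probability and Random Matrices* (Springer)

[17] Brézin E and Hikami S 1997 Spectral form factor in a random matrix theory *Phys. Rev. E* **55** 4067

[18] Bluhm A and Nechita I 2018 Joint measurability of quantum effects and the matrix diamond *J. Math. Phys.* **59** 112202

[19] Hausladen P and Wootters W K 1994 A 'pretty good' measurement for distinguishing quantum states *J. Mod. Opt.* **41** 2385
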